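# The Price of Zoning in Energy-Constrained Spatial Queueing Systems: An Excluded-Minor Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operators of electric service vehicles divide their fleets into zones that are dispatched independently. We ask how large these zones must be to match the best pooled dynamic policy. The model is a loss system with Poisson requests, deterministic operating times, dedicated bases and batteries of $E$ levels. Zones are chosen jointly with unit locations, need not be contiguous, and may share busy demand nodes. We prove that on planar road networks, and on all networks that exclude a fixed minor, zones of at most $K$ units lose at most $\varepsilon$ times the largest fare per arriving request. The bound $K$ depends only on $\varepsilon$, $E$ and the excluded minor. It does not depend on fleet size, demand pattern or load. Conversely, every graph class that excludes no minor has instances with a constant loss, however large $K$ is. The proof is by compactness and gives no value for $K$. In the Euclidean plane we obtain $K=O(E^4/\varepsilon^6)$. For fixed $E$, these results yield an additive approximation scheme for joint location, zoning, dispatch and recharging on both kinds of network. We also show that, for small $\varepsilon$, $K$ must grow at least linearly in $E$ and quadratically in $1/\varepsilon$.

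## 1. Introduction

Mobile chargers, inspection drones and cleaning robots travel to random requests and return to a base when their batteries run low. A fleet of such units can be pooled under one dispatcher or divided into zones. Pooling lets any unit serve any request, but its control problem has a state space exponential in the fleet size. Small zones can be analyzed and run one at a time.

Lin et al. (2026) develop a model and an algorithm for designing such zones. Under a fixed preference-list dispatch rule, they find that zoning lowers profit at light load and raises it at heavy load. An optimal pooled dispatcher can imitate any zoning, so that gain reflects the dispatch rule. The question behind their design problem remains: how much does zoning itself cost, and must zones grow with the city to keep that cost small?

Two standard arguments each cover one extreme. If every unit can reach only a few others, the map can be cut along sparse boundaries. If many units are interchangeable, they can be divided into teams that operate near their fluid limit. A road network can mix both situations at many scales. Moreover, a unit that waits in the field carries its battery state and its base into other units' territory. We give an answer that covers all these cases.

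**Contributions.** Loss is measured per arriving request, in units of the largest fare. The benchmark is the best dynamic policy in the exact stochastic system.

- *Bounded Zones Suffice.* For fixed battery size, on networks that exclude a fixed minor, zones of bounded size lose at most $\varepsilon$ (Theorem 1). Under two mild bounds on demand and service times, the zones partition the demand nodes and no unit changes its base.
- *An Exact Characterization.* Among graph classes with arbitrary edge lengths, bounded zones suffice if and only if the class excludes a minor (Theorem 4).
- *Explicit Bounds and Computation.* In the plane, with shared nodes and stations, the zone size is polynomial in $E/\varepsilon$ (Theorem 2). For fixed $E$ and $\varepsilon$, a zoned plan with expected loss at most $\varepsilon$ can be computed in polynomial time on minor-free networks and in the plane (Theorem 3).
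- *Limits of Zoning.* The zone size must grow with accuracy and with battery capacity. Zoning can also fail at every zone size if units cannot be relocated (Propositions 1–3).

Section 2 reviews related work and Section 3 defines the system. Section 4 presents the positive results, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the E-Companion.

## 2. Literature Review

### 2.1 Descriptive Analytics for Pooled and Zoned Fleets

Carter et al. (1972) study response areas for two units. Larson (1974, 1975) introduced the hypercube model for location and districting, and Hua et al. (2026) give a geometrically convergent method for solving it. Lin et al. (2026) add battery dynamics through a fixed-point approximation and optimize zones against that approximation. Smith and Whitt (1981) establish benefits of pooling in loss systems. None of these works bounds the loss from zoning a large spatial fleet relative to optimal pooled control.

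### 2.2 Prescriptive Analytics with Performance Guarantees

In dynamic vehicle routing, where requests wait, partitioning policies are optimal in the light-load and heavy-load limits (Bertsimas and van Ryzin 1993, Pavone et al. 2011). Our guarantees concern a loss model and require neither limit. Banerjee et al. (2022) and Elmachtoub and Shi (2026) give guarantees for static policies in vehicle sharing.

The closest algorithmic work is that of AmaniHamedani et al. (2025), who approximate optimal adaptive matching in Euclidean space by decomposing it into cells. Their suppliers leave once matched. Our units are reused, and our networks need not have bounded dimension.

Several ingredients are borrowed. Random cutting goes back to Hochbaum and Maass (1985) and Baker (1994), and Theorem 2 combines it with a closed-network estimate like those of Banerjee et al. (2022). Lemma 3 is derived from known graph decompositions. Wooders (1994) shows that small groups capture almost all gains in large games with finitely many player types, and Lemma 4 can be viewed as a hierarchical version of that principle. Related compactness arguments appear in graph limit theory (Lovász 2012, Nešetřil and Ossona de Mendez 2020). Our contribution is to use such an argument to transplant a dynamic policy from one city into many zones of another.

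## 3. The Energy-Constrained Service System

### 3.1 Problem Definition

An instance has a finite metric space $(V,d)$, candidate stations $B\subseteq V$, and $N$ identical units with $E$ usable battery levels. Requests at node $j$ for $e\in\{1,\dots,E\}$ levels arrive as independent Poisson processes of rate $\lambda_{je}$. Let $\lambda_j=\sum_e\lambda_{je}$ and $\Lambda=\sum_j\lambda_j$.

A class-$e$ request pays a fare $r_e\in[0,1]$ and takes on-site time $s_e\ge0$. Driving a distance $x$ takes time $\tau x$ and costs $cx$, where $\tau,c\ge0$. Recharging after $e$ levels have been used takes time $g_e\ge0$, nondecreasing in $e$. As in Lin et al. (2026), only on-site service draws on the usable levels.

Each unit starts a *tour* fully charged at its base. An arriving request is either lost or dispatched at once to an idle unit with enough energy. The unit drives there, serves the request and waits at that node. An idle unit may be recalled at any time. It then drives to its base and recharges, which ends the tour.

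A *plan* $P$ assigns each unit a base in $B$, possibly shared, and specifies a nonanticipative randomized policy for dispatch and recall. Its profit $\Pi(P)$ is the limit superior of expected fares less driving costs per unit time. Let $\mathrm{OPT}=\sup_P\Pi(P)$.

We consider two kinds of network:

- An *$h$-minor-free network* is the shortest-path metric of a connected undirected graph with positive edge lengths and no complete minor $\mathsf K_h$. Planar networks are 5-minor-free.
- A *$\beta$-Euclidean network* has $V\subset\mathbb R^2$ and $\|u-v\|\le d(u,v)\le\beta\|u-v\|$. This includes Manhattan distance.

### 3.2 Location–Zoning Problem

A *zoned plan* partitions the units into zones and fixes shares $x_{zj}\ge0$ with $\sum_zx_{zj}\le1$. Each request at $j$ is independently routed to zone $z$ with probability $x_{zj}$. A zone observes and controls only its own requests and units. A node is *split* if several zones have a positive share of it.

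The plan is *$K$-zoned* if every zone has at most $K$ units. Let $Z_K\le\mathrm{OPT}$ be the supremum of profit over such plans.

Unlike Lin et al. (2026), we optimize dispatch and recall, charge for the distance actually driven, and leave the number of zones free. We also do not impose contiguity. On a star, contiguity would leave every zone but one with a single node.

### 3.3 Pruning and Transfer of Plans

A plan is *cyclic* if it repeats independently over periods of fixed length, each beginning and ending with all units charged at their bases. Every plan is approximated arbitrarily well by a cyclic plan with the same bases: run it for a long time, recall all units, wait and restart. For a cyclic plan, a *rate* is an expected amount per period divided by the period length.

**Lemma 1 (Pruning).** *In a cyclic plan, declare some dispatches bad, using the history and independent random marks on requests. There is a cyclic plan that follows each tour up to its first bad dispatch and returns home instead of performing it. Its profit is lower by at most $E$ times the rate of bad dispatches. It does not need any unit or request stream whose dispatches are all bad.*

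An *operation* is a dispatch or a recall.

**Lemma 2 (Transfer).** *Let a cyclic plan use single-class Poisson streams of total rate $\Lambda_0$. Let a second system have one unit for each of its units and, for each stream, a separate stream of the same class and at least the same rate. Suppose that whenever an operation of the plan lasts $t$, its counterpart lasts at most $(1+a)t+\gamma$, whichever requests of the corresponding streams are involved. Then the second system can reproduce the plan's cycles in law, with mean cycle length multiplied by a factor between $1$ and $1+a+2\gamma\Lambda_0$.*

## 4. Compactness Framework for the Location–Zoning Problem

The framework encodes an instance as nested sets of colored tokens. Any infinite sequence of such encodings contains one that nearly tiles much later ones. Each tile becomes a zone and runs the policy of the earlier instance.

### 4.1 Hub Hierarchies

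**Lemma 3.** *Given $h$ (or $\beta$), $L\ge1$ and $\eta\in(0,1)$, there is $D$ with the following property. For every $h$-minor-free (or $\beta$-Euclidean) network and every $\delta>0$, there are random nested partitions of $V$ at levels $1,\dots,D$, with a hub $v_A\in V$ for each block $A$, such that:*

*(a) every point of $A$ is within $D\delta$ of $v_A$;*

*(b) if $d(u,v)\le L\delta$, then with probability at least $1-\eta$ some block $A$ contains $u$ and $v$ and satisfies $d(u,v_A)+d(v_A,v)\le d(u,v)+2\delta$.*

*For fixed parameters, the partitions can be sampled in polynomial time.*

### 4.2 Packing One Hierarchy into Another

A *token hierarchy* of height $H$ is a finite set of colored tokens with nested partitions at levels $0,\dots,H$. Level 0 has one block, and level $H$ consists of singletons. A *partial copy* of $G$ in $F$ is an injective, color-preserving map from a subset of $G$ into $F$. It must send tokens in a common level-$l$ block to a common level-$l$ block, for every $l$. Tokens of $G$ outside its domain are *omitted*.

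**Lemma 4.** *Fix $H$, a finite color set, an integer $M\ge1$ and $\xi>0$. Token hierarchies can be sorted into finitely many kinds so that the following holds. If $G$ and $F$ have the same kind, then $F$ contains $\lfloor|F|/|G|\rfloor$ disjoint partial copies of $G$ that together omit at most*
$$2H\xi|F|+\mu$$
*tokens. Here $\mu$ counts the tokens of $F$ that lie in a block of size in $(M,|G|/\xi]$. Each block of $F$ with at most $M$ tokens is either unused or the bijective image of one block of one copy.*

### 4.3 The Zoning Theorem

**Theorem 1.** *Fix $h$ (or $\beta$), $E$, $W\ge1$ and $\varepsilon>0$. There is $K$ such that, for every plan $P$ on every $h$-minor-free (or $\beta$-Euclidean) network, some $K$-zoned plan has profit at least*
$$\Pi(P)-\varepsilon\Lambda .$$
*Moreover:*

*(i) it uses only the stations of $P$, and each zone has demand rate at most $K\Lambda/N$;*

*(ii) no node with $\lambda_j\le W\Lambda/N$ is split;*

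*(iii) if $s_e\ge N/(W\Lambda)$ for all $e$, every unit keeps its base.*

The hypothesis of (ii) says that a node generates at most $W$ times the average demand per unit. If all nodes satisfy it, the zones can be taken to partition the nodes, since a zone may reject any extra demand given to it. The hypothesis of (iii) excludes vanishing on-site load. Under it, the theorem also covers a limit of one unit per station.

### 4.4 An Explicit Bound in the Plane

The error in Theorem 1 is relative to offered demand, so it says little when almost all requests are lost. In the plane we can use the served rate $f(P)$, the limit superior of expected dispatches per unit time.

**Theorem 2.** *For every plan $P$ on a $\beta$-Euclidean network and every $\varepsilon\in(0,1)$, some $K$-zoned plan with $K=O(\beta^2E^4/\varepsilon^6)$ has profit at least $\Pi(P)-\varepsilon f(P)$. It uses only the stations of $P$, but may relocate units among them. Its zones follow a square grid: each square is one zone or is shared equally among several.*

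### 4.5 An Approximation Scheme

**Theorem 3.** *Fix $h$ (or $\beta$), $E$ and $\varepsilon>0$. A randomized algorithm, polynomial in $N$ and the input size, computes for every $h$-minor-free (or $\beta$-Euclidean) instance a zoned plan of bounded zone size with expected profit at least $\mathrm{OPT}-\varepsilon\Lambda$. The output includes the bases, the shares and each zone's policy.*

The algorithm has the constant of Theorem 1 built in. It establishes polynomial-time approximability and is not intended for practical use.

## 5. When Zoning Hurts

### 5.1 Why the Network Matters

For a class $\mathcal G$ of connected graphs and a fixed $E$, let $\Phi_{\mathcal G}(K)$ be the supremum of $(\mathrm{OPT}-Z_K)/\Lambda$ over all instances on graphs in $\mathcal G$, with arbitrary edge lengths.

**Theorem 4.** *If some $\mathsf K_h$ is a minor of no graph in $\mathcal G$, then $\Phi_{\mathcal G}(K)\to0$ as $K\to\infty$. Otherwise $\Phi_{\mathcal G}(K)\ge1/200$ for every $K$.*

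### 5.2 Why Accuracy and Battery Capacity Matter

**Proposition 1.** *There is $c_0>0$ such that, for every $K$ and $E$, some one-node instance has $\mathrm{OPT}-Z_K\ge c_0\Lambda/\sqrt K$.*

**Proposition 2.** *There are $c_1,c_2>0$ such that, whenever $E\ge c_1K$, some instance on a ring road has $\mathrm{OPT}-Z_K\ge c_2\Lambda$.*

In Proposition 2, an asymmetric demand pattern makes it profitable for units to drift around the ring. A unit can do so only if its zone holds demand along much of the ring, and few zones can. Small batteries prevent the drift by forcing frequent returns to base.

### 5.3 Why Location and Zoning Must Be Designed Jointly

**Proposition 3.** *For every $K$ and $E$, there are plans on a single edge such that every $K$-zoned plan with the same bases loses at least $(1/6-o(1))\Lambda$ as $N\to\infty$.*

Thus the hypothesis of Theorem 1(iii) cannot be dropped.

## 6. Conclusion

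For a fixed battery size, the zone size needed to approach optimal pooled control does not grow with the city, provided the road network excludes a minor. That condition is also necessary among graph classes with arbitrary edge lengths.

Three questions remain open. Theorem 1 gives no effective bound on $K$. We do not know whether its error can be made relative to served demand, as in Theorem 2. In the plane, the exponent of $1/\varepsilon$ lies between 2 and 6.

## References

AmaniHamedani A, Aouad A, Saberi A (2025) Adaptive approximation schemes for matching queues. arXiv:2501.08775.

Baker BS (1994) Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41(1).

Banerjee S, Freund D, Lykouris T (2022) Pricing and optimization in shared vehicle systems: An approximation framework. *Oper. Res.* 70(3).

Bertsimas DJ, van Ryzin G (1993) Stochastic and dynamic vehicle routing in the Euclidean plane with multiple capacitated vehicles. *Oper. Res.* 41(1).

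Carter GM, Chaiken JM, Ignall E (1972) Response areas for two emergency units. *Oper. Res.* 20(3).

Chang HC, Conroy J, Le H, Milenković L, Solomon S, Than C (2024) Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more. *SODA*. arXiv:2308.00555.

Demaine ED, Hajiaghayi M, Kawarabayashi K (2005) Algorithmic graph minor theory: Decomposition, approximation, and coloring. *FOCS*.

DeVos M, Ding G, Oporowski B, Sanders DP, Reed B, Seymour P, Vertigan D (2004) Excluding any graph as a minor allows a low tree-width 2-coloring. *J. Combin. Theory Ser. B* 91(1).

Dvořák Z, Sereni JS (2020) On fractional fragility rates of graph classes. *Electron. J. Combin.* 27(4). arXiv:1907.12634.

Elmachtoub AN, Shi J (2026) Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089.

Hochbaum DS, Maass W (1985) Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32(1).

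Hua C, Luo J, Swersey AJ, Wen Y (2026) A geometrically convergent solution to spatial hypercube queueing models. arXiv:2603.03019.

Kelly FP (1979) *Reversibility and Stochastic Networks*. Wiley.

Larson RC (1974) A hypercube queuing model for facility location and redistricting in urban emergency services. *Comput. Oper. Res.* 1(1).

Larson RC (1975) Approximating the performance of urban emergency service systems. *Oper. Res.* 23(5).

Lin P, Hua C, Qi W, Wang K (2026) On-demand service zone design for energy-constrained spatial queueing systems. arXiv:2606.26765.

Lovász L (2012) *Large Networks and Graph Limits*. AMS.

Nešetřil J, Ossona de Mendez P (2020) A unified approach to structural limits and limits of graphs with bounded tree-depth. *Mem. Amer. Math. Soc.* 263.

Pavone M, Frazzoli E, Bullo F (2011) Adaptive and distributed algorithms for vehicle routing in a stochastic and dynamic environment. *IEEE Trans. Automat. Control* 56(6).

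Smith DR, Whitt W (1981) Resource sharing for efficiency in traffic systems. *Bell System Tech. J.* 60(1).

Wooders MH (1994) Equivalence of games and markets. *Econometrica* 62(5).

# E-Companion

## EC.1 Notation

Suppose a cyclic plan has nonnegative profit, and time is measured so that its dispatch rate is at most $N$. Choose the unit of distance so that $\max\{\tau,c\}=1$. If $\tau=c=0$, instead make the diameter at most $1/2$. Then
$$\tau,c\le1,\qquad\text{dispatch rate}\le N,\qquad\text{distance driven per unit time}\le N.\tag{1}$$
The last bound follows from the units' available time if $\tau=1$, and from nonnegative profit if $c=1$.

Each dispatch has two *links*. One joins the unit's position to the request, and the other joins the request to the unit's base. Every trip of a pruned plan follows a link of the original plan. The second link is at most half as long as the tour, so links have total length at most $2EN$ per unit time.

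In the proofs of Theorems 1 and 3, $\eta>0$ is small, $R=1/\eta$, and constants in $O(\cdot)$ depend only on $E$. A dispatch is *oversized* if any of the following holds:

- it has a link longer than $R$;
- its on-site time exceeds $R$;
- it raises the energy used on its tour to a level $e$ with $g_e>R$.

By Markov's inequality, oversized dispatches have rate $O(\eta)N$.

The *rounded mix* of node $j$ is the vector with entries $\eta\lfloor\lambda_{je}/(\eta\lambda_j)\rfloor$. Thinning a node's classes to these proportions discards at most $E\eta\lambda_j$ of its demand. Nodes without demand are ignored.

## EC.2 Proofs

### EC.2.1 Proof of Lemma 1

Simulate the original plan, privately generating any requests that are not observed. Each real unit copies its simulated counterpart until the first bad dispatch of a tour. It then goes home, recharges and waits for the counterpart's next tour.

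By the triangle inequality it drives no farther than its counterpart. Since $g_e$ is nondecreasing, it is ready in time. Each bad dispatch forfeits at most $E$ fares. ∎

### EC.2.2 Proof of Lemma 2

Thin each new stream to $1/(1+a)$ times the rate of the old one. Simulate the plan on a clock that runs at speed $1/(1+a)$ and stops for time $\gamma$ after each simulated arrival and each recall. Reject requests while the clock is stopped.

While the clock runs, report each real request as a request of the corresponding old stream, with its node sampled independently. By memorylessness, the simulated arrivals have the original law.

Copy every simulated operation. One of simulated length $t$ receives at least $(1+a)t+\gamma$ real time, so each real unit is idle when needed. There are no more recalls than arrivals, which gives the bound on the mean cycle length. ∎

### EC.2.3 Proof of Lemma 3

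We use two published results on $\mathsf K_h$-minor-free graphs.

**(F1)** (Chang et al. 2024, Theorem 1.2.) There is $C_h$ such that, for every $\delta>0$, the vertices can be partitioned into connected clusters of diameter at most $\delta$ with the following property. After the clusters are contracted, those of any $u$ and $v$ are joined by a path with at most $C_h\lceil d(u,v)/\delta\rceil$ edges, all of whose clusters meet one shortest $u$–$v$ path.

**(F2)** (DeVos et al. 2004, combined with Dvořák and Sereni 2020, Theorem 28.) For every $\eta'>0$ there is $D_0=D_0(h,\eta')$ such that some random vertex set $X$, containing each vertex with probability at most $\eta'$, leaves treedepth at most $D_0$ when deleted.

Treedepth at most $D_0$ means that each component can be arranged in a rooted tree with at most $D_0$ levels, so that every edge joins an ancestor to a descendant. Every path then has fewer than $2^{D_0}$ vertices and contains an ancestor of all its vertices. Both constructions take polynomial time for fixed parameters. For the first step of (F2), see Demaine et al. (2005).

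Apply (F1), contract the clusters, and delete edges between clusters at distance more than $L\delta$. The resulting graph is $\mathsf K_h$-minor-free. Apply (F2) to it with $\eta'=\eta/(C_h\lceil L\rceil+1)$, and make each cluster in $X$ a tree by itself.

For each cluster at tree level $l$, the union of the clusters in its subtree is a level-$l$ block. The cluster alone is a block at all deeper levels. The hub of these blocks is any vertex of that cluster. Each tree covers a set of diameter at most $2^{D_0}(L+1)\delta$, which gives (a) for $D$ large enough.

If $d(u,v)\le L\delta$, the path from (F1) uses no deleted edge, and it avoids $X$ with probability at least $1-\eta$. In that case its highest cluster is an ancestor of both ends and meets a shortest $u$–$v$ path. This gives (b).

For a $\beta$-Euclidean network, let every level be the same randomly shifted grid of side $2L\delta/\eta$. It separates a pair in (b) with probability at most $\eta$. Divide each square into $O((\beta L/\eta)^2)$ cells of $d$-diameter at most $\delta$. Across the levels, let the square's hub run through one point of each nonempty cell. ∎

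### EC.2.4 Proof of Lemma 4

Define kinds from level $H$ upward. A block with at most $M$ tokens is *small*, and its kind is its isomorphism class, including colors and sub-blocks.

For any other level-$l$ block, let $p_\kappa$ be the fraction of its tokens that lie in children of kind $\kappa$. Its kind is the vector $(\lfloor kp_\kappa/\xi\rfloor)_\kappa$, where $k$ is the number of possible kinds at level $l+1$. Each level has finitely many kinds. The kind of a hierarchy is that of its root.

Call a block of $F$ *medium* if its size is in $(M,|G|/\xi]$, and *large* if it is neither small nor medium. Let $\mu(A)$ count the tokens of $A$ in medium sub-blocks, including $A$ itself.

**Claim.** Let $A$ be a level-$l$ block of $F$. Take a list of level-$l$ blocks of $G$, with repetitions allowed, all of the kind of $A$ and of total size at most $|A|$. They have disjoint partial copies in $A$ that omit at most $2(H-l)\xi|A|+\mu(A)$ tokens.

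We use downward induction on $l$. If $A$ is small, the list has at most one member, which we map isomorphically. If $A$ is medium, we omit everything.

Suppose $A$ is large. The listed blocks' children of kind $\kappa$ have total size at most that of the kind-$\kappa$ children of $A$, plus $\xi|A|/k$. Assign them one at a time to those children, without exceeding any child's size, until no more fit.

If one is left over, every kind-$\kappa$ child of $A$ has spare room less than $|G|$, and none if it is small. The total unassigned size is therefore at most $\xi|A|$ plus the spare room in children of the kinds with leftovers. We account for that room as follows.

- In a large child $A'$, it is less than $|G|\le\xi|A'|$.
- In a medium child $A'$, the spare room and the assigned size add up to $|A'|=\mu(A')$. We omit everything assigned there.

Apply the claim to the small and large children. In total we omit at most $2\xi|A|+2(H-l-1)\xi|A|+\mu(A)$ tokens, which proves the claim.

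Apply the claim to the root of $F$ and $\lfloor|F|/|G|\rfloor$ repetitions of the root of $G$. The statement about small blocks holds by construction. ∎

### EC.2.5 Proof of Theorem 1

Suppose the theorem fails. For each $n$, let $P_n$ be a counterexample for $K=n$. Its fleet has size $N_n>n$, since otherwise $P_n$ itself is one admissible zone. Its profit exceeds $\varepsilon\Lambda_n$, since otherwise the idle plan suffices.

Rescale time so that $\Lambda_n=N_n$. Make $P_n$ cyclic at a loss of at most $\varepsilon N_n/2$, and normalize as in (1). For some large $n$, we construct an $n$-zoned plan satisfying (i)–(iii) with profit at least $\Pi(P_n)-O(\eta)N_n$. For small $\eta$ this is a contradiction.

**Step 1. Pass to limits.** Let $\nu_n$ be the measure on $[0,\infty]$ that gives the rate of links of each length, divided by $N_n$. Its mass is at most 2. Pass to a subsequence on which:

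- $\Pi(P_n)/N_n\to p$, and $\nu_n\to\nu$ weakly;
- $\tau$, $c$ and all $r_e$ converge;
- each $s_e$ and each $g_e$ either always exceeds $R$ or converges within $[0,R]$;
- the hypothesis of (iii) always holds or always fails.

Choose $\alpha\in(0,1)$ with $\nu((0,\alpha])<\eta$. For each fixed $t>0$ we have $\limsup_n\nu_n([t,\alpha])<\eta$. Hence there are positive $\gamma_n\to0$ with $\nu_n((\gamma_n,\alpha])\le\eta$ for large $n$.

**Step 2. Build the hierarchy.** Apply Lemma 3 with $L=1$ at scale $\gamma_n$, and call its level-1 blocks *cells*. Cells have diameter at most $\gamma_n'=2D'\gamma_n\to0$, where $D'$ does not depend on $n$.

Apply Lemma 3 again with $\delta=\eta\alpha$ and $L=(R+1)/\delta$, and take $n$ so large that $\gamma_n'\le\delta/4$. Choose a representative of each cell, and put the whole cell in its representative's blocks. We obtain nested partitions with $V$ at level 0, hub blocks at levels $1,\dots,D$, and cells at level $D+1$.

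A block containing both ends of a link $uv$ *witnesses* it in either of two cases:

- the block is a cell and $d(u,v)\le\gamma_n$;
- it is a hub block $A$, $d(u,v)\in(\alpha,R]$, and $d(u,v_A)+d(v_A,v)\le d(u,v)+3\delta$.

Moving to representatives adds at most $4\gamma_n'\le\delta$ to the detour. So a link in either length range has a witness with probability at least $1-\eta$. Fix outcomes for which links without a witness have rate $O(\eta)N_n$.

A block is *heavy* if its demand rate is at least $\eta$, and *light* otherwise. The *depth* of a point is the last level at which its block is heavy.

Suppose a dispatch has a link with a light witness. Its request then lies in the largest light block containing the unit's position, or in the largest one containing its base. Such dispatches have rate at most $2\eta$ per unit. Hence links without a heavy witness have rate $O(\eta)N_n$.

**Step 3. Form tokens.** The color of a point records its depth and the $D$ integers $\lceil d(\cdot,v_A)/\delta\rceil$ for its hub blocks. The color of a demand node also records its rounded mix. The number $C$ of possible node colors does not depend on $n$. Set
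$$q_1=\frac{\eta^2}{C(D+2)},\qquad q=\eta q_1 .$$

For each heavy level-$l$ block and each color of depth $l$, group the block's nodes of that color into *bundles*. A node of rate at least $q_1$ is a bundle by itself. The other nodes form bundles with rate in $[q_1,2q_1)$, and a remainder below $q_1$ is discarded. There are at most $(D+2)N_n/\eta$ heavy blocks, so the remainders total at most $\eta N_n$.

Cut a bundle of rate $\lambda$ into $\lfloor\lambda/q\rfloor$ tokens of its color. Each token is a share $q/\lambda$ of every node in the bundle, thinned to the rounded mix. Tokens of the same color thus have the same class rates. In total, $O(\eta)N_n$ demand is discarded.

A unit with dispatch rate $f_i$ forms a bundle of $1+\lfloor f_i\rfloor$ tokens. They have the color of its base, marked as a unit color. There are at most $2N_n$ unit tokens.

Arrange all tokens in a hierarchy $F_n$ of height $H=D+3$. At levels up to its depth, a token lies in the block that contains its bundle's points. At deeper levels, through $D+2$, its block is its bundle. Add dummy tokens of a new color, each alone at all positive levels, so that $|F_n|=QN_n$ with $Q=\lceil1/q\rceil+2$.

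Prune every dispatch that is oversized, serves discarded demand, or has a link without a heavy witness. By Lemma 1 this costs $O(\eta)N_n$.

**Step 4. Pack an earlier instance into a later one.** Pass to a subsequence on which, at each level, the size of the block containing a uniformly random token converges in law on $\{1,2,\dots,\infty\}$. Choose $M\ge(W+1)/q$ so large that these limit laws together give mass less than $\eta/Q$ to finite values above $M$. Then, for each fixed $M'$ and all large $n$, at most $\eta N_n$ tokens lie in blocks of size in $(M,M']$.

Take $\xi=\eta/(2HQ)$ in Lemma 4, and pass to a subsequence on which all $F_n$ have the same kind. Fix $m$ so large that $\Pi(P_m)/N_m\ge p-\eta$ and every convergent parameter $y_m\to y$ satisfies
$$|y_m-y|\le\eta,\qquad y\le(1+\eta)y_m .$$
Now let $n\to\infty$ with $m$ fixed. By Lemma 4, $F_n$ contains $\lfloor N_n/N_m\rfloor$ disjoint partial copies of $F_m$ that omit at most $2\eta N_n$ tokens in total.

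**Step 5. Turn each copy into a zone.** Fix a copy that omits $w$ tokens. In the pruned plan $P_m$, also prune dispatches to omitted demand tokens and dispatches of units whose tokens are all omitted. Their rate is at most $w$.

Give the new zone the images of the remaining demand tokens. For each remaining unit, choose one of its image tokens and place a new unit at the base to which that token belongs.

Consider a surviving link $uv$ of $P_m$, with a heavy witness at level $l$. The tokens at its ends have depth at least $l$ and lie in a common level-$l$ block. The same holds for their images. Hence any corresponding points $u',v'$ lie in a common level-$l$ block of instance $n$.

If that block is a cell, then $d_n(u',v')\le\gamma_n'$. Otherwise equality of colors gives
$$d_n(u',v')\le d_m(u,v_A)+d_m(v_A,v)+2\delta\le d_m(u,v)+5\delta\le(1+5\eta)\,d_m(u,v),$$
where $A$ is the witness and the last step uses $d_m(u,v)>\alpha$.

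Surviving operations involve only convergent parameters and distances at most $R$. So an operation of length $t$ becomes one of length at most $(1+O(\eta))t+o(1)$, uniformly as $n\to\infty$. Trip costs satisfy the same bound, and each fare changes by at most $\eta+o(1)$.

Apply Lemma 2 with $a=O(\eta)$, $\gamma=o(1)$ and $\Lambda_0\le N_m$. By (1), the zone earns at least $(p-O(\eta))N_m-Ew$. Summing over the copies gives $(p-O(\eta))N_n$, which is at least $\Pi(P_n)-O(\eta)N_n$.

**Step 6. Check (i)–(iii).** The zones use at most $N_n$ units in total. Spare units stay idle as zones of size one. Each zone has at most $N_m$ units and demand at most $N_m$, and it uses only stations of $P_n$. This gives (i) once $n\ge N_m$.

A node with $\lambda_j\le W$ is discarded or lies in a bundle of at most $M$ tokens. That bundle is a block of $F_n$, so at most one copy uses it. This gives (ii).

Under the hypothesis of (iii), every $f_i\le W$, so every unit's bundle has at most $M$ tokens. Each unit of $P_n$ therefore hosts at most one new unit, and we identify the two. This gives (iii) and completes the contradiction. ∎

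### EC.2.6 Proof of Theorem 2

We may assume $\varepsilon\le1/2$ and that $P$ is cyclic with positive profit. Rescale time so that $f(P)=N$, and normalize as in (1). We prove a loss of $O(\varepsilon)N$ with an absolute constant, which suffices after rescaling $\varepsilon$.

**Step 1. Cut the plane.** Take a randomly shifted grid of side $E/\varepsilon$, and prune dispatches whose trip changes square. Their expected rate is at most $\sqrt2\,\varepsilon N/E$. For some shift, the loss is therefore at most $2\varepsilon N$.

Each square can now operate alone by simulating the rest. Let square $S$ have $N_S$ units and dispatch rate $f_S$. If $N_S\le K$, make it a zone.

**Step 2. Reduce the number of tours.** Suppose $N_S>K$. Divide $S$ into cells of $d$-diameter at most $\varepsilon$. A *type* is a cell together with a class, and there are $T=O(\beta^2E^3/\varepsilon^4)$ types.

Pad every trip of every tour by distance $2\varepsilon$. A padded tour can then serve any requests of the same types. Associate with it a vector in $\mathbb R^{T+2}$ listing its stops of each type, its padded busy time and its padded profit.

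By Carathéodory's theorem for cones, at most $T+2$ tours, run at suitable rates $y$, reproduce the total rate vector. Padding lowers profit by at most $4\varepsilon f_S$. The total padded busy time per unit time is at most $w_S=N_S+4\varepsilon f_S$.

**Step 3. Staff the tours.** Share $S$ equally among $t=\lceil2w_S/K\rceil$ zones. In each zone, give every stop of every selected tour a private stream of its type with rate $y/t$. Enough demand exists because the rate vector was preserved.

Consider a tour with $k\le E$ stops, and let $b$ be $y/t$ times its padded busy time. Assign it $u=\lceil b+E/\varepsilon\rceil$ units. They wait for each stop's stream in first-come order and are held for the padded durations.

This is a closed network with $k$ exponential single-server queues and fixed delays. It has a product-form law (Kelly 1979, Chapter 3), with normalizing constant
$$G(u)=\sum_{i=0}^u\frac{b^i}{i!}\binom{u-i+k-1}{k-1}.$$
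Each queue holds at least $i$ units with probability $G(u-i)/G(u)$. As a convolution of log-concave sequences, $G$ is log-concave. That probability is therefore at most $U^i$, where $U=G(u-1)/G(u)$.

The tour is completed at rate $Uy/t$, so Little's law gives
$$u\le b+\sum_{i\ge1}kU^i\le b+\frac{E}{1-U}.$$
Thus $U\ge1-\varepsilon$, and the square loses at most another $\varepsilon f_S$.

**Step 4. Count the units.** Take $K=\lceil(T+2)(E/\varepsilon+1)/\varepsilon\rceil=O(\beta^2E^4/\varepsilon^6)$. Each zone has at most $K/2+\varepsilon K\le K$ units. Since $t\le3w_S/K$, the square uses at most $(1+3\varepsilon)w_S$ units.

The whole fleet thus has $(1+O(\varepsilon))N$ units. Keep the $N$ most profitable and simulate the others. Total profit is at most $N$, so this costs $O(\varepsilon)N$. ∎

### EC.2.7 Proof of Theorem 3

Rescale so that $\Lambda=N$, and choose the unit of distance as in (1). By Theorem 1 there is a $K$-zoned plan with profit at least $\mathrm{OPT}-2\eta N$ in which each zone has demand at most $K$. We may take its zones to be cyclic and profitable, at a further loss of $\eta N$.

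The algorithm samples Lemma 3 with $\delta=\eta/K$ and $L=R/\delta$, and adds $V$ as level 0. A point's color consists of its $D$ entries $\lceil d(\cdot,v_A)/\delta\rceil$, together with the rounded mix for a demand node. Let $C$ be the number of node colors, and put $q=\eta/(C(1+DK/\eta))$.

**Step 1. Define templates.** A *template* is a rooted tree of height at most $D$ with at most $1+DK/\eta$ vertices. Between 1 and $K$ colored units are attached to its vertices. Each vertex also requests a multiple of $q$ of demand of each color, with total at most $K$. The number of templates is a constant.

To define the distance between two attached items, take a common ancestor at a level $l\ge1$ and multiply the sum of their $l$-th color entries by $\delta$. The distance is the least such value, or $\infty$ if there is none.

Operate a template in time slots of length $\delta$, seeing only the first arrival in each slot. An operation of length $t$ blocks its unit for the rest of the slot and $\lceil t/\delta\rceil$ further slots. Trips of infinite distance and operations longer than $3R$ are forbidden.

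This is a Markov decision process of bounded size, with transition probabilities from a fixed finite list. Its optimal average profit is the template's *value*. We find it, and a policy, to within $\eta$ by enumerating stationary deterministic policies.

**Step 2. Round each zone to a template.** Given a zone, let its tree consist of the root and the blocks in which the zone has demand at least $\eta$. Attach each node and each unit to the deepest such block containing it. Thin demand to the rounded mixes, and round the rates down to multiples of $q$. Rounding discards at most $\eta$ per zone.

Prune dispatches that are oversized or serve discarded demand. Also prune those with a link for which no block of the tree satisfies Lemma 3(b). As in Step 2 of Theorem 1, the expected loss over all zones is $O(\eta)N$. The template length of a surviving link exceeds its true length by at most $4\delta$.

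Now use the simulation of Lemma 2 with $a=0$. Let each stop of the clock last until the end of the current slot and for five more slots. This obeys the slot rules and lengthens cycles by a factor of at most $1+12\delta K=1+12\eta$. Arrival times within slots act only as randomization, which cannot increase the optimal average profit. So the templates have expected total value at least $\mathrm{OPT}-O(\eta)N$.

**Step 3. Optimize over placements.** A *placement* maps a template's vertices to blocks of the same level and respects the parent relation. A family of placements is *feasible* if:

- each unit's block contains a candidate station of that unit's color;
- for each block and color, the demand requested in that block and its sub-blocks is at most the block's demand of that color.

The family from Step 2 is feasible. Conversely, any feasible family can be supplied with disjoint demand shares, working from the bottom level upward. True distances are then at most template distances, so each zone can earn its template's value.

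For a level-$l$ block $A$, let $\mathcal S(A)$ be the set of count vectors of level-$l$ template subtrees that can be feasibly placed with their roots at $A$. These vectors have constant dimension and entries $O(N)$, so there are polynomially many.

A vector belongs to $\mathcal S(A)$ exactly when it passes the two tests at $A$ and the count vector of its child subtrees is a sum of one vector from each child block's set. Successive set additions compute every $\mathcal S(A)$ in polynomial time. At the root, choose a vector of greatest value that uses at most $N$ units. Taking $\eta$ small finishes the proof. ∎

### EC.2.8 Proof of Theorem 4

The first statement follows from Theorem 1. For the second, take the complete graph on $n$ stations and put a demand node at the midpoint of each edge, at distance 1 from both ends.

If $\mathcal G$ excludes no minor, it has a graph containing this one as a minor. Make edges within branch sets very short, give one edge for each edge of the minor length 1, and make all other edges long. This reproduces the metric up to an arbitrarily small error.

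Let $N=n$, and spread demand $\Lambda=n/20$ uniformly. Every request uses the full battery. Set $r_E=s_E=1$, $\tau=0$, all $g_e=0$ and $c=1/6$. Service from an adjacent station earns $2/3$, and any other service earns at most 0. Call a request *missed* if it is not served from an adjacent station.

For a pooled plan, put one unit at each station and dispatch any idle adjacent unit. A request is missed only if both adjacent stations had an incident request in the previous unit of time. Each station has incident rate $1/10$, so the missed fraction is at most $0.01+o(1)$.

Now take a $K$-zoned plan with $xn$ empty stations. If $x\ge0.15$, a fraction $x^2-o(1)\ge0.0225-o(1)$ of requests has no adjacent unit.

Suppose $x<0.15$. At most $xn$ stations hold several units. Set aside the demand adjacent to them, a fraction at most $2x$. Also set aside the nodes whose two adjacent units are in the same zone, of which there are at most $nK/2$. The remaining demand has rate at least $(0.035-o(1))n$, and each of its requests has at most one adjacent unit in its zone.

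A unit offered such requests at rate $y$ serves them at rate at most $y/(1+y)$. It therefore misses at least $y^2/(1+y)$. This function is convex and has slope below 1, and requests with no adjacent unit are all missed. So the missed fraction is at least
$$20\cdot\frac{0.035^2}{1.035}-o(1)>0.0225$$
for large $n$.

In both cases $(\mathrm{OPT}-Z_K)/\Lambda\ge\frac23(0.0125)-o(1)>1/200$ for large $n$. ∎

### EC.2.9 Proof of Proposition 1

Let all requests use the full battery, with $r_E=s_E=1$, all $g_e=0$ and $\Lambda=N$. By Erlang's loss formula, pooling earns $N-O(\sqrt N)$.

In a window of length 1, a zone with $k$ units and a Poisson number $X$ of arrivals starts at most
$$\min\{X,k\}=\tfrac12\bigl(X+k-|X-k|\bigr)$$
services. For every Poisson mean, $\Pr(X=i)\le(2\pi i)^{-1/2}$ for $i\ge1$. Hence $\mathbb E|X-k|\ge c'\sqrt k\ge c'k/\sqrt K$ for an absolute constant $c'>0$.

Summing over zones gives $Z_K\le N-c'N/(2\sqrt K)$. Take $N$ large. ∎

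### EC.2.10 Proof of Proposition 2

Take a ring of length $6n$, where $n=10^5N$. Place nodes $u_i$ at $6i$ and $w_i$ at $6i+2$, each a candidate station with demand rate 1. Requests at $u_i$ use two levels and pay $5.5$. Requests at $w_i$ use one level and pay $2.5$. All durations are zero and $c=1$. Dividing money by $5.5$ restores $r_e\le1$. Call the arc from $u_i$ to $u_{i+1}$ a *period*.

**Step 1. A pooled plan.** Let a unit at $u_i$ accept requests at $u_i$ and $w_i$. Let a unit at $w_i$ accept requests at $w_i$, $u_i$ and $u_{i+1}$.

In crossing one period, it spends expected time 2 at $u_i$, earning at rate 6, and expected time 1 at $w_i$, earning at rate $7.5$. So on average a period takes time 3, earns $19.5$ and uses 11 levels.

Divide the ring into $100N$ segments of 1000 periods. In a segment's first period, accept only the two forward moves. Different segments then use disjoint request streams. Crossing a segment takes expected time at most 3000 and earns at least $999\cdot19.5$ in expectation.

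In each segment, let only the unit that entered last be active. This is a closed cycle of identical preemptive last-come-first-served queues. Its stationary law is uniform over occupancy vectors (Kelly 1979, Chapter 3), so each segment is occupied with probability $N/(101N-1)$. Ignoring batteries, the profit rate is at least
$$\frac{100N}{101}\cdot\frac{999\cdot19.5}{3000}>6.42N .$$

Base all units at the start of one segment, and recharge after every lap. A lap's energy has mean at most $11n$ and variance $O(n)$. If $E\ge12n$, it exceeds the battery with probability $O(1/n)$. In that event, send the unit home and simulate the rest of its lap. By Cauchy–Schwarz the expected loss is $O(\sqrt n)$ per lap, against a profit of order $n$. Hence $\mathrm{OPT}\ge6.4N$ for large $N$.

**Step 2. A bound for zones.** Fix a zone $z$. Choose a potential $\varphi$ with
$$\varphi(w_i)-\varphi(u_i)=\tfrac13,\qquad\varphi(u_{i+1})-\varphi(u_i)=\sigma_i\in[-\tfrac12,\tfrac12],\qquad\sum_i\sigma_i=0 .$$
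It is $\frac14$-Lipschitz, so a recall never increases a unit's accumulated profit plus $\varphi(\text{position})$. At position $v$, dispatches increase this quantity at expected rate at most
$$\Gamma(v)=\sum_jx_{zj}\bigl(r(j)-d(v,j)+\varphi(j)-\varphi(v)\bigr)^+,$$
where $r(j)$ is the fare at $j$. So each unit earns at most $\max_v\Gamma(v)$ in the long run.

Only the five nodes within distance 6 of $v$ contribute, each at most $5.5x_{zj}$. Thus $\Gamma\le27.5$ always. Call $j$ *rich* if $x_{zj}\ge1/5$. If no rich node is within distance 6 of $v$, then $\Gamma(v)\le5.5$.

If instead $\sigma_i=-1/2$ on all periods within distance 6 of $v$, then
$$\Gamma(v)\le\begin{cases}\frac{11}2+\frac56=\frac{19}3,&v=u_i,\\[2pt]\frac52+\frac{19}6+\frac23=\frac{19}3,&v=w_i.\end{cases}$$

Suppose the zone has at most $n/12$ rich nodes. Set $\sigma_i=-1/2$ on the periods within distance 12 of a rich node. There are at most $n/2$ of these, so the other periods can make the sum zero. Every unit of this zone then earns at most $19/3$.

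Each node is rich for at most five zones, so at most 120 zones have more than $n/12$ rich nodes. Therefore
$$Z_K\le\tfrac{19}3N+3300K .$$
Take $N$ to be a sufficiently large constant multiple of $K$. Then $\mathrm{OPT}-Z_K\ge0.05N$ whenever $E\ge12n$, while $\Lambda=2n=O(N)$. ∎

### EC.2.11 Proof of Proposition 3

One node has demand rate 1, and each request uses the full battery. Set $r_E=s_E=\tau=1$, $c=0$ and all $g_e=0$. Base one unit at the node and $n$ units at distance $n$. A distant unit needs time $2n+1$ per request.

In the pooled plan, use the local unit whenever it is idle. It serves at rate $1/2$, and the overflow has rate $1/2$. In each window of length $w=\sqrt n$, admit up to $\lfloor nw/(2n+1+2w)\rfloor=(1/2-o(1))w$ overflow requests. At most $n$ are admitted in any interval of length $2n+1$, so a distant unit is always free for them. By the law of large numbers, the profit tends to 1.

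In a $K$-zoned plan, let the local unit's zone have share $x$. It earns at most $x/(1+x)+K/(2n)$. The other zones together earn at most $\min\{1-x,1/2\}$. The sum is at most $5/6+o(1)$. ∎
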